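# Stable Multilinear Filters for Hyperplane Search in $\ell_p$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperplane hashing finds a database point near a query hyperplane in sublinear time. Its known guarantees, including that of the multilinear hashing of Liu et al., are confined to Euclidean distance. They save only $O(\gamma^2)$ in the query exponent when a point on the hyperplane must be found up to error $\gamma$. This paper removes the Euclidean assumption and makes the saving linear.

Fix $1<p<\infty$, $0<\gamma\le1$ and $0<\delta\le1/2$, and put $Q=\max\{p,p/(p-1)\}$. For $n$ points in the unit ball of $\ell_p^d$, we give a randomized index of size $O(n^{1+\delta}+nd)$ that answers a hyperplane query with additive error $\gamma$ in time $O(d\,n^{1-\delta\gamma/(200Q)})$. For small $\gamma$, the order $\gamma/Q$ is optimal in two list-based models, one of them data-dependent. Under randomized SETH, no dimension-free saving is possible at $p=1$ or $p=\infty$ with polynomial preprocessing and $\gamma\le1/2$. A smaller dimension-free saving holds for Schatten-$p$ norms with $1<p<\infty$, and for a class of absolute norms that includes nested mixed norms with exponents bounded away from $1$ and $\infty$.

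## 1. Introduction

Locality-sensitive hashing gives sublinear nearest neighbor search with an exponent that does not depend on the dimension. For point queries the theory is well developed. It covers angular distance [8] and $\ell_p$ distances [11], and it explains how much can be gained by adapting the index to the data [3, 5].

Much less is known when the query is a hyperplane. This problem arises in margin-based active learning, where each round asks for the unlabeled point closest to the current decision boundary [23]. The relevant distance depends on the learner: when the weight vector is regularized in $\ell_q$, the margin is the distance in the dual norm $\ell_p$ [18].

Jain et al. [15] introduced hyperplane hashing, and W. Liu et al. [16] proposed a bilinear family. X. Liu et al. [17] generalized it to products of $m$ Gaussian projections, and their main theorem gives sublinear query time for every even $m$. The best published exponent we know is due to Aumüller et al. [7]. All of these constructions rely on rotation invariance. They cannot be transferred to $\ell_p$ by comparing norms, because this shrinks the tolerance by a factor $d^{|1/2-1/p|}$ and the saving vanishes as $d$ grows.

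In this paper *we extend the search theorem of [17] to every $\ell_p$ with $1<p<\infty$*. To our knowledge, this is the first dimension-free sublinear bound for $p\ne2$. The construction again multiplies $m$ random projections, but the projections are stable and the magnitude of their product is retained. Up to a factor of two, the collision probability is then a power of an affine function of the inner product. Combined with a data-dependent tree, this gives *a saving in the exponent that is linear in the tolerance*. For small tolerances it also improves on [7, 17] at $p=2$. Finally, *we prove lower bounds of the same order* for list-based schemes, and show conditionally that the endpoints $p=1,\infty$ must be excluded.

Section 2 defines the problem. Section 3 reviews earlier work, constructs the filters and states the main theorem. Section 4 proves it and treats further norms. Section 5 contains the lower bounds, and Section 6 concludes.

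## 2. Problem Formulation

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $\mathcal D$ consist of $n$ points in its unit ball. A query is a hyperplane $\mathcal P_{w,b}=\{x:\langle w,x\rangle=b\}$ with $\|w\|_*=1$. The distance from $x$ to it is [18]

$$\operatorname{dist}(x,\mathcal P_{w,b})=|\langle w,x\rangle-b|.$$

We write $r^*$ for the minimum of this distance over $\mathcal D$.

**Definition 1.** *A $\gamma$-approximate answer to $\mathcal P_{w,b}$ is a point of $\mathcal D$ at distance at most $r^*+\gamma$.*

The problem of [17] is a special case. There the norm is Euclidean, the points are unit vectors, $b=0$, and the distance is the sine of the angle to the hyperplane. If some point makes an angle at most $r$ and $r(1+\epsilon)\le\pi/2$, then taking $\gamma=\sin(r(1+\epsilon))-\sin r$ yields a point at angle at most $r(1+\epsilon)$.

For $1<p<\infty$ we put

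$$q=\frac p{p-1},\qquad s=\min\{p,q\},\qquad Q=\max\{p,q\},$$

so that $(s-1)(Q-1)=1$. We use a real RAM on which powers, logarithms, rounding, and sampling of uniform and stable variables have unit cost. Hidden constants in time and space bounds may depend on $p,Q,\gamma,\delta$, but never on $n$ or $d$.

## 3. Stable Multilinear Filtering

We first compare the known exponents, and then construct a filter whose collision probability is governed by the inner product in every $\ell_p$.

### 3.1. Related Work

**Angle, embedding and bilinear hashing.** The families AH and EH of [15] and BH of [16] have collision probabilities that are even functions of the inner product, with quadratic decay near zero.

**Multilinear hashing.** The family MH of [17] keeps the sign of a product of $m$ Gaussian projections, with $m$ even. Its collision probability at angle $r$ is $\frac12(1-(2r/\pi)^m)$. Theorem 2 of [17] uses $n^\rho$ tables, where $1-\rho=\Theta(\epsilon r^m)$ for fixed $m$, $\epsilon\le1$ and $r\to0$.

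**Distance-sensitive hashing.** If an orthogonal point exists, the structure DSH of [7] finds one with inner product in $[-\gamma,\gamma]$, with exponent $\rho=(1-\gamma^2)/(1+\gamma^2)$.

**Other norms.** Stable projections were used for point queries in [11]. Andoni, Błasiok and Filtser [2] studied the communication needed to estimate $\langle w,x\rangle$ under dual norm constraints, a two-party analogue of our problem.

Table 1. Saving $1-\rho$ for query time $d\,n^{\rho+o(1)}$, when $r^*=0$ and $\gamma\to0$.

| | AH, EH, BH | MH | DSH | Theorem 2, $\delta=\frac12$ |
|---|---|---|---|---|
| norm | $\ell_2$ | $\ell_2$ | $\ell_2$ | $\ell_p$, $1<p<\infty$ |
| $1-\rho$ | $\Theta(\gamma^2)$ | $\Theta(\gamma^m)$ | $\frac{2\gamma^2}{1+\gamma^2}$ | $\frac{\gamma}{400Q}$ |

Our constants are not optimized. At $p=2$, the last column exceeds the DSH column for $\gamma\le1/1600$.

### 3.2. Random Stable Filters

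A *filter* is a pair $(A,B)$, where $A$ is a set of points and $B$ is a set of unit normals; see [3, 9]. A bucket of a hash table is one example.

Let $z$ have independent coordinates with characteristic function $e^{-|t|^s}$. For every $y$, the projection $\langle z,y\rangle$ has the law of $\|y\|_s z_1$. We use the classical moment formula [22]

$$\mathbf E|z_1|^\beta=\frac{2^\beta\,\Gamma(\frac{1+\beta}2)\,\Gamma(1-\frac\beta s)}{\sqrt\pi\,\Gamma(1-\frac\beta2)},\qquad 0<\beta<s.$$

Put $c_s=\mathbf E|z_1|=\frac2\pi\Gamma(1/Q)>1$ and $\omega=(s-1)/2\le1/2$. Then

$$\frac{\mathbf E|z_1|^{1+\omega}}{c_s}
=2^\omega\,\Gamma(1+\tfrac\omega2)\cdot\frac{\Gamma(\frac12)}{\Gamma(\frac{1-\omega}2)}\cdot\frac{2\,\Gamma(1+\frac1{2Q})}{\Gamma(1+\frac1Q)}\le4,\tag{1}$$

because $\Gamma$ decreases on $(0,1]$ and lies in $[0.88,1]$ on $[1,2]$.

For a unit vector $v$ of $\ell_Q$, define $v^\sharp_i=\operatorname{sgn}(v_i)|v_i|^{Q-1}$. Then $\|v^\sharp\|_s=1$, and the gradient of $\|\cdot\|_s$ at $v^\sharp$ is $v$. Write $t_+=\max\{t,0\}$. The next lemma is a form of the covariation identity for stable laws [22].

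**Lemma 1.** *If $\|u\|_s=\|v\|_Q=1$, then*

$$\mathbf E\big[\langle z,u\rangle_+\,\mathbf 1\{\langle z,v^\sharp\rangle>0\}\big]=\frac{c_s}4\,(1+\langle u,v\rangle).$$

**Proof.** Let $\xi=\langle z,u\rangle$ and $\xi'=\langle z,v^\sharp\rangle$. We have $\mathbf E|\xi'+t\xi|=c_s\|v^\sharp+tu\|_s$. Since $\xi$ is integrable and $\xi'\ne0$ almost surely, dominated convergence lets us differentiate at $t=0$. This gives $\mathbf E[\xi\operatorname{sgn}\xi']=c_s\langle u,v\rangle$.

The variable in the statement equals $\frac14(|\xi|+\xi)(1+\operatorname{sgn}\xi')$ almost surely. The terms $\xi$ and $|\xi|\operatorname{sgn}\xi'$ are odd in $z$ and have mean zero. The other two terms give the formula. □

For $\|x\|_p\le1$ and $\|w\|_q=1$, form the unit vectors

$$\tilde x=\big(x/2,\ (1-\|x/2\|_p^p)^{1/p}\big),\qquad \tilde w=(w,0).$$

Set $(u,v)=(\tilde x,\tilde w)$ if $p\le2$, and $(u,v)=(\tilde w,\tilde x)$ otherwise. In both cases $\|u\|_s=\|v\|_Q=1$ and $\langle u,v\rangle=\langle w,x\rangle/2$.

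**Definition 2.** *A stable multilinear filter of order $m$ consists of independent copies $z^{(1)},\dots,z^{(m)}$ of $z$ in $\mathbb R^{d+1}$ and an independent uniform $U\in(0,1)$. With $M=32^{m/\omega}$, it accepts the input represented by $u$ if*

$$\prod_{l=1}^m\langle z^{(l)},u\rangle_+\ge UM.$$

*It accepts the input represented by $v$ if $\langle z^{(l)},v^\sharp\rangle>0$ for all $l$. The accepted points form $A$, and the accepted normals form $B$.*

Each membership test takes $O(md)$ time.

**Theorem 1.** *For every $m\ge1$ there is $\lambda\ge2^{-(10Q-7)m}$, depending only on $p$ and $m$, such that for all $\|x\|_p\le1$ and $\|w\|_q=1$,*

$$\tfrac12\lambda\,(2+\langle w,x\rangle)^m\le\mathbf P[x\in A,\ w\in B]\le\lambda\,(2+\langle w,x\rangle)^m.$$

**Proof.** Put $\lambda=(c_s/8)^m/M$. The bound on $\lambda$ follows from $c_s>1$ and $1/\omega=2(Q-1)$.

Let $\Pi$ be the product in Definition 2, and let $F$ be the event that $v$ is accepted. The collision probability is $\mathbf E[\min\{1,\Pi/M\}\mathbf 1_F]$. By Lemma 1 and independence,

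$$\mathbf E[\Pi\,\mathbf 1_F]=(c_s/8)^m(2+\langle w,x\rangle)^m,$$

which gives the upper bound. By (1) and symmetry, $\mathbf E\langle z,u\rangle_+^{1+\omega}\le2c_s$. Therefore

$$\mathbf E[\Pi\,\mathbf 1\{\Pi>M\}]\le M^{-\omega}(2c_s)^m=(c_s/16)^m\le\tfrac12\,\mathbf E[\Pi\,\mathbf 1_F].$$

Truncation thus loses at most half of the expectation. □

We can now state the main result.

**Theorem 2.** *Fix $1<p<\infty$, $0<\gamma\le1$ and $0<\delta\le1/2$. Any $n$ points in the unit ball of $\ell_p^d$ can be preprocessed in time $n^{1+\delta}\operatorname{poly}(d)$ into a randomized index of size $O(n^{1+\delta}+nd)$ with query time*

$$O\big(d\,n^{1-\delta\gamma/(200Q)}\big).$$

*For each fixed hyperplane, with probability at least $1-1/n$:*

1. *the output is a $\gamma$-approximate answer;*
2. *if at most $n^{0.9}$ points are $\gamma$-approximate answers, the output is an exact nearest point.*

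The index does not need to know $r^*$. The proof occupies Sections 4.1 and 4.2.

## 4. Adapting the Filters to the Data

A filter suppresses points on one side of the hyperplane but favors those on the other side. We therefore apply it only to sets on which every linear functional is nearly constant, and let the query choose between $w$ and $-w$. Such sets are obtained by removing dense clusters, an idea of Andoni and Razenshteyn [5].

### 4.1. Euclidean Features

Clusters will be found in an auxiliary Euclidean space. In Theorem 2, the distortion of this representation affects only polylogarithmic factors, and the exponent comes from Theorem 1.

A norm is *absolute* if it depends only on the absolute values of the coordinates. We rescale coordinates so that $\|e_i\|=1$. Call an absolute norm *$Q$-regular* if both it and its dual satisfy

$$\|y+y'\|^Q\ge\|y\|^Q+\|y'\|^Q\quad\text{whenever }y,y'\text{ have disjoint supports}.$$

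The $\ell_p$ norm is $Q$-regular. By Minkowski's inequality, so is every nested mixed norm whose exponents lie in $[Q/(Q-1),Q]$.

Approximate Hilbert factorizations of the following kind are closely related to Pisier's work on curved spaces [21]. Our explicit version uses the weights of Lozanovskii's factorization [19].

**Lemma 2.** *Let the norm be $Q$-regular, $Q\ge2$, and let $0<\eta<1$. Put $K=Q(5/\eta)^Q$ and $H=8K^3$. There are maps $\Phi$ on the unit ball and $\Psi$ on the dual unit sphere, into dimension $O(d\log^2(Kd))$, with*

$$\|\Phi(x)\|_2\le1,\qquad\|\Psi(w)\|_2\le H,\qquad|\langle\Psi(w),\Phi(x)\rangle-\langle w,x\rangle|\le\eta.$$

*Each map is computable in polynomial time from its argument and a norming vector for that argument.*

**Proof.** It suffices to treat $\|x\|=1$ and extend $\Phi$ homogeneously. Choose unit norming vectors $x^*,w^*$, so that $\langle x^*,x\rangle=\langle w,w^*\rangle=1$. Put

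$$\mu_i=x_ix_i^*,\qquad \nu_i=w_iw_i^*,\qquad\tau_i=|x_iw_i|.$$

Since the norm is absolute, $\mu$ and $\nu$ are probability vectors, $\sum_i\tau_i\le1$, and $\mu_i\le|x_i|\le1$.

For a coordinate set $S$ we have $\|x_{S^c}\|\ge\langle x^*,x_{S^c}\rangle=1-\mu(S)$. Regularity gives

$$\tau(S)\le\|x_S\|\le\big(1-(1-\mu(S))^Q\big)^{1/Q}\le(Q\mu(S))^{1/Q},\tag{2}$$

and likewise $\tau(S)\le(Q\nu(S))^{1/Q}$.

Call $i$ *good* if $\tau_i\ge1/(Kd)$ and both $\mu_i$ and $\nu_i$ lie in $[\tau_i/K,K\tau_i]$. Each of the sets $\{\tau_i<1/(Kd)\}$, $\{\mu_i>K\tau_i\}$ and $\{\nu_i>K\tau_i\}$ has $\tau$-mass at most $1/K\le\eta/5$. The set $\{\mu_i<\tau_i/K\}$ has $\mu$-mass at most $1/K$, so by (2) its $\tau$-mass is at most $\eta/5$. The same holds for $\{\nu_i<\tau_i/K\}$. Thus the coordinates that are not good have $\tau$-mass at most $\eta$.

Index the features by triples $(i,\alpha,\beta)$, where $\alpha,\beta$ are powers of two in $[1/(2K^2d),1]$. Define the following entries, and set all others to zero.

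- $\Phi(x)_{i,\alpha,\beta}=\sqrt\beta\,x_i/\alpha$ if $\alpha\in[|x_i|,2|x_i|)$ and $\beta\in(\mu_i/2,\mu_i]$.
- $\Psi(w)_{i,\alpha,\beta}=\alpha w_i/\sqrt\beta$ if $\alpha|w_i|\in[\nu_i/K,2K\nu_i]$ and $\beta\in[\nu_i/(2K^2),K^2\nu_i]$.

For each $i$, $\Phi(x)$ has at most one nonzero entry, and its square is at most $\mu_i$. For each $i$, $\Psi(w)$ has at most $(2+2\log_2K)(2+4\log_2K)\le8K^2$ nonzero entries, each of square at most $8K^4\nu_i$. This proves both norm bounds.

Finally, $\langle\Psi(w),\Phi(x)\rangle=\sum_{i\in S}x_iw_i$, where $S$ consists of those $i$ at which the two supports meet. Every good $i$ belongs to $S$, so the error is at most $\eta$. □

In $\ell_p$ the norming vectors are given by coordinatewise powers. Put $\zeta=\eta/H$. We say that $(o,R)$ *encloses* a set $P$ if $\|\Phi(x)-o\|_2^2\le R$ for all $x\in P$.

**Lemma 3.** *Suppose $(o,R)$ encloses $P\subseteq\mathcal D$ and $R\le1$. Given the features, in time $|P|\operatorname{poly}(d)\log n$ we can partition $P$ into a core $P_0$ and at most $1+4\zeta^{-4}\ln n$ nonempty clusters such that:*

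1. *each cluster is enclosed by some $(o',R-\zeta^4/2)$;*
2. *if $P_0$ is nonempty and has centroid $\bar x$, then $\mathbf E_{x\in P_0}|\langle w,x-\bar x\rangle|\le4\eta$ for every unit normal $w$.*

**Proof.** Write $\phi_x=\Phi(x)-o$, and let $\Sigma=\mathbf E_x\phi_x\phi_x^{\mathrm T}$, averaged over the points that remain.

Suppose that some remaining $y$ has $\phi_y^{\mathrm T}\Sigma\phi_y>\zeta^4$. Since $|\langle\phi_y,\phi_x\rangle|\le1$, at least a $\zeta^4/2$ fraction of the remaining points satisfy $\langle\phi_y,\phi_x\rangle^2\ge\zeta^4/2$. Hence, for $g=\phi_y$ or $g=-\phi_y$, at least a $\zeta^4/4$ fraction satisfy $\langle g,\phi_x\rangle\ge a:=\zeta^2/\sqrt2$. Remove these points as a cluster. They obey

$$\|\phi_x-ag\|_2^2\le R-2a^2+a^2=R-\zeta^4/2.$$

Repeat until no such $y$ exists. This takes at most $1+4\zeta^{-4}\ln n$ removals, each costing $|P|\operatorname{poly}(d)$ time.

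The points left form the core. If it is nonempty, then $\|\Sigma\|_F^2=\mathbf E_y\phi_y^{\mathrm T}\Sigma\phi_y\le\zeta^4$. Thus $\Sigma$ has operator norm at most $\zeta^2$, and $\mathbf E_x|\langle\Psi(w),\phi_x\rangle|\le H\zeta=\eta$. By Lemma 2, the mean distance of $\langle w,x\rangle$ from the constant $\langle\Psi(w),o\rangle$ is at most $2\eta$. Its mean distance from its own average is therefore at most $4\eta$. □

### 4.2. The Search Tree

We return to $\ell_p$ and set

$$m=\lceil17/\gamma\rceil,\qquad\eta=\frac{\gamma}{128\cdot3^m},\qquad N=\lceil2/\lambda\rceil,\qquad T=\Big\lfloor\frac{\delta\log_2n}{10Qm}\Big\rfloor.$$

The search procedure looks for points with $\langle w,x\rangle$ in a closed interval $I\subseteq[-1,1]$ of length at most $\gamma/2$. For $\sigma=\pm1$ define

$$t_\sigma=\min_{t\in I}\sigma t,\qquad N_\sigma=\Big\lceil\frac2{\lambda(2+t_\sigma)^m}\Big\rceil\le N.$$

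Theorem 1 at inner product $1$ shows that $\lambda3^m\le2$. Consequently

$$2\le N_\sigma\lambda(2+t_\sigma)^m\le4.\tag{3}$$

**Algorithm 1.** Stable filter tree. The root is Build$(\mathcal D,0,1,0)$.

*Build$(P,o,R,\ell)$:*

1. If $\ell=T$, store the list $P$ as a leaf and stop.
2. Apply Lemma 3. For each cluster, build a *cluster child* at level $\ell$ with the cluster's new enclosure.
3. If the core $P_0$ is nonempty, store its centroid $\bar x$ and draw $N$ fresh filters $(A_j,B_j)$ of order $m$. For each nonempty $P_0\cap A_j$, build a *filter child* at level $\ell+1$ with enclosure $(o,R)$.

*Search$(w,I)$, at a node:*

1. At a leaf, scan its list and stop.
2. Search all cluster children.
3. If the core is nonempty, let $\sigma=1$ when $\langle w,\bar x\rangle$ is at most the midpoint of $I$, and $\sigma=-1$ otherwise. Search the filter children with $j\le N_\sigma$ and $\sigma w\in B_j$.

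**Lemma 4.** *Fix $w$ and $I$. Call $x$ close if $\langle w,x\rangle$ is within $\gamma/2$ of $I$, and let $n_I$ be the number of close points.*

1. *Every $x\in\mathcal D$ with $\langle w,x\rangle\in I$ is scanned with probability at least $1/(T+1)$.*
2. *The expected number of scanned entries is at most $2^{-T}n+2n_I\,n^{1/20}$.*

**Proof.** (1) We use a critical branching argument, as in [10]. We show by induction on $h$ that from any visited node at level $T-h$ containing $x$, the point is scanned with probability at least $f_h=1/(h+1)$. This is clear for $h=0$.

For $h\ge1$, the search follows cluster edges until $x$ lies in a core. By Theorem 1 and (3), each of the first $N_\sigma$ filters there accepts both $x$ and $\sigma w$ with probability at least $1/N_\sigma$. Different filters and their subtrees use independent randomness. The success probability is therefore at least

$$1-(1-f_{h-1}/N_\sigma)^{N_\sigma}\ge1-e^{-f_{h-1}}\ge\frac{f_{h-1}}{1+f_{h-1}}=f_h.$$

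(2) Condition on all filters at levels below $\ell$, and consider a visited core at level $\ell<T$. By Theorem 1 and (3), the expected number of its visited filter children that contain a given member $x$ is at most

$$4\Big(\frac{2+\sigma\langle w,x\rangle}{2+t_\sigma}\Big)^m\le G:=4\cdot3^m.\tag{4}$$

A point that is not close falls into one of two cases.

- If $\sigma\langle w,x\rangle<t_\sigma-\gamma/2$, the left side of (4) is at most $4(1-\gamma/6)^m\le4e^{-17/6}<1/4$.
- Otherwise $\sigma\langle w,x\rangle>\max_{t\in I}\sigma t+\gamma/2\ge\sigma\langle w,\bar x\rangle+\gamma/2$. By Lemma 3 and Markov's inequality, such points form at most an $8\eta/\gamma$ fraction of the core. Together they contribute at most $8\eta G|P_0|/\gamma=|P_0|/4$.

Let $W_\ell$ be the expected total size of the visited filter children at level $\ell$, with $W_0=n$. Cluster edges only partition sets, so for $\ell<T$ this is also the expected total size of the visited cores at level $\ell$. By (4), close points account for at most $n_IG^\ell$ of it. Hence

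$$W_{\ell+1}\le\tfrac12W_\ell+n_IG^{\ell+1},$$

and induction gives $W_T\le2^{-T}n+2n_IG^T$. Since $m\ge17$, we have $G\le4^m$. Thus $G^T\le n^{\delta/(5Q)}\le n^{1/20}$. □

**Proof of Theorem 2.** Build $L=\lceil2(T+1)\ln n\rceil$ independent trees.

*Size.* Each cluster edge reduces $R$ by $\zeta^4/2$, and $R$ cannot become negative. A path therefore has at most $J=\lfloor2\zeta^{-4}\rfloor$ cluster edges, and $J$ is a constant. Choosing the positions and labels of these edges shows that a tree has at most $N^T(\log n)^{O(1)}$ nodes. A point lies in at most $N^T$ leaves and in at most $(J+1)(T+1)N^T$ nodes.

Theorem 1 gives $N\le2^{(10Q-6)m}$, so $N^T\le n^{\delta(1-0.6/Q)}$. This slack absorbs all logarithmic factors. The forest has $O(n^\delta)$ nodes, each storing $O(d)$ numbers apart from the leaf lists, and these lists hold $O(n^{1+\delta})$ pointers. Lemma 3 gives the preprocessing time.

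*Query.* Cover $[-1,1]$ by $\lceil4/\gamma\rceil$ subintervals of length at most $\gamma/2$. Run Search for every interval in every tree. With $W=2^{-T}n+2n^{0.95}$, abort a run once it has scanned more than $2(T+1)W$ entries. Also inspect $\lceil n^{0.1}\ln n\rceil$ independent uniform database points. Return the nearest point seen.

Traversal costs $O(dn^\delta)$. Since $m\le18/\gamma$, we have $W=O(n^{1-\delta\gamma/(180Q)})$. Scanning costs $O(dW\log^3n)$, which is within the claimed bound.

*Correctness.* Fix a nearest point $x^*$ and an interval $I$ of the cover containing $\langle w,x^*\rangle$. Every point that is close for $I$ is a $\gamma$-approximate answer.

If $n_I>n^{0.9}$, the random sample misses all close points with probability at most $1/n$.

If $n_I\le n^{0.9}$, Lemma 4 and Markov's inequality show that a run for $I$ aborts with probability at most $1/(2(T+1))$. Each tree then finds $x^*$ with probability at least $1/(2(T+1))$, and all $L$ trees fail with probability at most $1/n$. The hypothesis of assertion 2 forces this second case. □

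### 4.3. Further Norms

Lemma 2 reduces other norms to the Euclidean case, at the price of a smaller saving.

**Theorem 3.** *Fix $\gamma$ and $\delta$ as in Theorem 2, and consider either*

- *a $Q$-regular absolute norm on $\mathbb R^d$, for fixed $Q\ge2$, with a norming-vector oracle for it and its dual; or*
- *the Schatten-$p$ norm on real $d\times d$ matrices, for fixed $1<p<\infty$, with a singular value decomposition oracle.*

*For $n$ points in the unit ball there is an index of size $O(n^{1+\delta})+n\operatorname{poly}(d)$ that gives a $\gamma$-approximate answer to each fixed query, with probability at least $1-1/n$, in time $\operatorname{poly}(d)\,n^{1-\kappa}$, where*

$$\kappa=\frac{\delta\gamma}{6400\,Q^3}\Big(\frac\gamma{20}\Big)^{3Q}.$$

**Proof.** In the first case, take $\eta=\gamma/4$ in Lemma 2. Index $\Phi(\mathcal D)$ by Theorem 2 with $p=2$ and tolerance $\gamma/(2H)$, and query the hyperplane $\langle\Psi(w),\cdot\rangle=b$. Its normal is nonzero because $\langle\Psi(w),\Phi(w^*)\rangle\ge1-\eta$. The answer minimizes $|\langle\Psi(w),\Phi(x)\rangle-b|$ up to $\gamma/2$, so it minimizes the true distance up to $\gamma/2+2\eta=\gamma$. The saving is $\delta\gamma/(800H)=\kappa$.

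For the second case it remains to prove the analogue of Lemma 2. Take singular value decompositions $x=\sum_ix_iu_iv_i^{\mathrm T}$ and $w=\sum_jw_ju'_jv_j'^{\mathrm T}$ of unit matrices. Apply the $\ell_p$ maps to the singular values, so that $\mu_i=x_i^p$ and $\nu_j=w_j^q$. Replace the basis vector indexed by $(i,\alpha,\beta)$ with $u_iv_i^{\mathrm T}\otimes e_{\alpha,\beta}$ in $\Phi$, and with $u'_iv_i'^{\mathrm T}\otimes e_{\alpha,\beta}$ in $\Psi$. This preserves both Euclidean norms.

We have $\langle w,x\rangle=\sum_{i,j}x_iw_jc_{ij}$ with $c_{ij}=\langle u_i,u'_j\rangle\langle v_i,v'_j\rangle$. By Cauchy–Schwarz, all row and column sums of $|c_{ij}|$ are at most one. The feature inner product is a subsum that includes every pair $(i,j)$ that is good with respect to $\tau=x_iw_j$, $\mu_i$ and $\nu_j$. Since $\tau=\mu_i^{1/p}\nu_j^{1/q}$, every other pair satisfies

$$\tau\le\frac1{Kd}+K^{-1/Q}(\mu_i+\nu_j).$$

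For example, $\mu_i<\tau/K$ implies $\tau\le K^{-q/p}\nu_j$. The total error is at most $1/K+2K^{-1/Q}\le\eta$. □

## 5. Lower Bounds

We now show that the order $\gamma/Q$ cannot be improved within two natural models, and that $p=1,\infty$ behave differently.

### 5.1. List-Based Schemes

A *list scheme* chooses filters $(A_j,B_j)$ before seeing the query and stores the lists $\mathcal D\cap A_j$. A query reads every list whose set $B_j$ contains it. Its cost is the number of lists read plus their total length, and it succeeds if they contain a $\gamma$-approximate answer. We consider two kinds.

- In an *oblivious* scheme, the filters are independent of the data. This is the list-of-points model of [3], and it includes the hash tables of [15, 16, 17].
- In a *selective* scheme, the filters are chosen after seeing the data, from a family of at most $2^{n^{1/4}}$ filters drawn independently of the data. A similar limit on description length is used in [6].

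Our proof follows the hypercontractive approach of [3, 20]. It rests on the inequality below, in which the correlation is divided by $\ln k$.

Let $y$ be uniform in $\{\pm1\}^k$, and let $(j,\sigma)$ be uniform in $[k]\times\{\pm1\}$. Their *$\chi$-correlated law* has density $1+\chi\sigma y_j$ with respect to the independent law. For $h$ independent blocks, denote the joint law by $\mathbf P_\chi$ and its marginals by $\mu,\nu$.

**Lemma 5.** *Let $k\ge3$, $0<\chi\le1$ and $\theta=\chi/\ln k$. For all sets $A,B$,*

$$\mathbf P_\chi(A\times B)\le\big(\mu(A)\nu(B)\big)^{1-\theta}.$$

**Proof.** Put $r=1/(1-\theta)$. We prove that $\mathbf E_\chi[fg]\le\|f\|_r\|g\|_r$ for nonnegative $f,g$, with norms taken under the marginals. This inequality extends from one block to $h$ blocks by applying it to one block at a time. So let $h=1$ and $\mathbf Ef=\mathbf Eg=1$.

Write $\operatorname{Ent}f=\mathbf E[f\ln f]$ and $a_j=\mathbf E[fy_j]\in[-1,1]$. Jensen's inequality gives

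$$\ln\|f\|_r\ge\theta\operatorname{Ent}f,\qquad\mathbf E[f\varphi]\le\operatorname{Ent}f+\ln\mathbf Ee^{\varphi}\quad\text{for every }\varphi,$$

and the same holds for $g$. Taking $\varphi=\sum_ja_jy_j$ and using $\ln\cosh a\le a^2/2$, we get $\frac12\sum_ja_j^2\le\operatorname{Ent}f$.

Next apply the second inequality to $g$ with $\varphi=\sigma a_j\ln k$. For $|a|\le1$ we have $\cosh(a\ln k)-1\le a^2(\cosh\ln k-1)\le a^2k/2$. Hence

$$\ln k\cdot\mathbf E[g\sigma a_j]\le\operatorname{Ent}g+\tfrac12\sum_ja_j^2\le\operatorname{Ent}g+\operatorname{Ent}f.$$

It follows that

$$\mathbf E_\chi[fg]=1+\chi\mathbf E[g\sigma a_j]\le1+\theta(\operatorname{Ent}f+\operatorname{Ent}g)\le\|f\|_r\|g\|_r.\qquad\square$$

**Theorem 4.** *Fix $1<p<\infty$ and $0<\gamma\le1/15$. There is a distribution of inputs in $\ell_p^d$, with $d=O(\log n)$ and offset $b=2\gamma$, on which every scheme that succeeds with probability at least $2/3$ has expected query cost*

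1. *$\Omega(n\,S^{-10\gamma/Q})$, if it is oblivious and its lists have expected total length at most $S$, where $S\ge1$;*
2. *$\Omega(n\,\Lambda^{-10\gamma/Q})$, if it is selective and has at most $\Lambda\le\sqrt n$ lists.*

**Proof.** Let $k=\lceil e^Q\rceil$, $h=\lceil5\gamma^{-2}\ln n\rceil$ and $d=hk$. Since $k^{1/Q}<3$, the choice $\chi=2\gamma k^{1/Q}$ gives $\chi<1$ and $\theta\le6\gamma/Q\le1/5$.

The $h$ sign blocks $y$, scaled by $(hk)^{-1/Q}$, form a unit vector of $\ell_Q$. The $h$ blocks $\sigma e_j$, scaled by $h^{-1/s}$, form a unit vector of $\ell_s$. Let the one in $\ell_p$ be the point and the other the normal. Lemma 5 is symmetric, so we may call their laws $\mu$ and $\nu$ respectively.

Draw $n$ independent points, choose one of them uniformly, and draw the normal $\chi$-correlated with it. Each inner product is an average of $h$ independent variables in $[-1/e,1/e]$. Its mean is $2\gamma$ for the chosen point and $0$ for the others. By Hoeffding's inequality, with probability $1-o(1)$ all inner products are within $\gamma/3$ of their means. The chosen point is then the only valid answer.

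Let $C$ be the expected cost, and abbreviate $\mu_j=\mu(A_j)$, $\nu_j=\nu(B_j)$ and $P_j=\mathbf P_\chi(A_j\times B_j)$.

(1) We may assume $C\le n$. For large $n$,

$$\mathbf E\sum_jP_j\ge\tfrac12,\qquad\mathbf E\sum_j\mu_j\le\frac Sn,\qquad\mathbf E\sum_j\nu_j\le C,\qquad\mathbf E\sum_j\mu_j\nu_j\le\frac C{n-1}.$$

Lemma 5 gives $P_j\le(\mu_j\nu_j)^{1-2\theta}\mu_j^\theta\nu_j^\theta$. By Hölder's inequality, $\frac12\le(C/(n-1))^{1-2\theta}S^\theta$. The claim follows because $\theta/(1-2\theta)\le10\gamma/Q$.

(2) Given the database, let $\hat\mu_j$ be the fraction of points in $A_j$. Let $\hat\nu_j$ be the conditional probability that the normal is in $B_j$, and $\hat P_j$ the conditional probability that the chosen pair is in $A_j\times B_j$. For a fixed filter, each of these is an average of $n$ independent variables in $[0,1]$, with mean $\mu_j$, $\nu_j$ or $P_j$ respectively.

Put $\xi=n^{-2/3}$. By Chernoff's bound, each of

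$$\hat P_j\le2P_j+\xi,\qquad\mu_j\le2\hat\mu_j+\xi,\qquad\nu_j\le2\hat\nu_j+\xi$$

fails with probability at most $e^{-n\xi/8}$. All three therefore hold throughout the family, except with probability $e^{-\Omega(n^{1/3})}$.

Success requires $\mathbf E\sum_j\hat P_j\ge2/3-o(1)$, so $\mathbf E\sum_jP_j\ge1/4$ for large $n$. Also $C\ge n\,\mathbf E\sum_j\hat\mu_j\hat\nu_j$. Lemma 5 and Hölder's inequality now give

$$\tfrac14\le\Lambda^\theta\Big(\mathbf E\sum_j\mu_j\nu_j\Big)^{1-\theta}\le\Lambda^\theta\Big(\frac{4C}n+O(n^{-1/6})\Big)^{1-\theta}.$$

Since $\Lambda^{-\theta/(1-\theta)}\ge n^{-1/8}$, the error term is negligible. Thus $C=\Omega(n\Lambda^{-\theta/(1-\theta)})$, which implies the claim. □

On these inputs, our forest is a selective scheme when it is searched with one interval around $b$ and no abort rule. To see this, draw the filters for all possible node positions in advance. The sets $A$ and $B$ of a leaf are then determined by its position and by polylogarithmically many linear threshold tests. The tests have polylogarithmic dimension and act on domains of size $n^{O(1)}$, so only $2^{\operatorname{polylog}n}$ pairs can arise. For $\gamma\le1/15$, selective schemes with $n^\delta$ lists therefore have optimal saving $\Theta(\delta\gamma/Q)$ on these inputs, with absolute constants.

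### 5.2. The Endpoints

We use the following consequence of the Subset Query theorem of Abboud, Rubinstein and Williams [1]. The input consists of two families $\mathcal A,\mathcal B$, each of $N$ subsets of a universe of size $N^{o(1)}$, where all sets in $\mathcal B$ have the same size $k$. Under the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, no $O(N^{2-\varepsilon})$ algorithm, for any $\varepsilon>0$, distinguishes these two cases:

- $B\subseteq A$ for some $A\in\mathcal A$ and $B\in\mathcal B$;
- $|A\cap B|\le k/3$ for all such pairs.

**Proposition 1.** *Assume randomized SETH, and let $p\in\{1,\infty\}$ and $\kappa>0$. No index for the unit ball of $\ell_p^d$ with preprocessing time $\operatorname{poly}(n,d)$ gives $\frac12$-approximate answers, with probability $2/3$, in time $\operatorname{poly}(d)\,n^{1-\kappa}$.*

**Proof.** We may assume that no $A$ is the whole universe. Then $\mathbf 1-\mathbf 1_A$ and $\mathbf 1_B/k$ are unit vectors of $\ell_\infty$ and $\ell_1$. Their inner product is $0$ if $B\subseteq A$, and at least $2/3$ if $|A\cap B|\le k/3$. Use the vectors in $\ell_p$ as points and the others as normals, with $b=0$.

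Split the points into groups of size $N^\alpha$, where the constant $\alpha>0$ is small enough that indexing all groups takes time $O(N^{3/2})$. Querying every group with every normal, and checking the answers, distinguishes the two cases in a further $N^{2-\alpha\kappa+o(1)}$ time. This contradicts [1]. □

## 6. Conclusions

Sublinear hyperplane search does not require Euclidean geometry. Stable multilinear filters, applied after cluster removal, save order $\gamma/Q$ in the query exponent for the unit ball of every $\ell_p$ with $1<p<\infty$. For small $\gamma$ this order is optimal in the two list models considered, and the range of $p$ is optimal under randomized SETH.

The results are asymptotic, the hidden constants are large, and Theorem 4 does not cover arbitrary data structures. We do not know whether the saving in Theorem 3 can be made linear in $\gamma$. It is also open to us whether methods developed for point queries in general norms [4] can extend Theorem 3 to all uniformly convex and uniformly smooth spaces.
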